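\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{criterion}{Criterion}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cT{\mathcal{T}}

\title{\textbf{Comparing many treatments without common support: sharp bounds on the number of failed comparisons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

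\begin{abstract}
Parameters used to compare $d$ treatments should respect dominance and equality between conditional treatment-specific means. McClean et al.\ showed that identified dynamic stochastic interventions can do so only if some subjects could receive all $d$ treatments. We replace this necessary condition with an exact formula that covers all identified parameters, linear or not, and every pattern of positivity violations. The formula gives the smallest achievable worst-case number of competitors against which one treatment is overrated. Its zero case is a necessary and sufficient positivity assumption for any prescribed set of comparisons. We then show that a much weaker assumption than common support suffices for almost all comparisons. If every $k$ treatments have subjects in common, one identified parameter fails on at most a fraction $10/k^2$ of all pairs, whatever the value of $d$. Another involves each treatment in at most $13d/k$ failures. Both orders are optimal. By contrast, if no subject can receive more than $k$ treatments, every identified set of stochastic interventions fails on at least $(d-1)(d-k)/8$ pairs under some distribution.
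\end{abstract}

\section{Introduction} \label{sec:intro}

Comparisons of hospitals, policies or drugs are usually reported as one number per treatment. The treatment-specific means would be the natural numbers to report, but they are identified only if every subject could receive every treatment. With many treatments this rarely holds. In provider profiling, for instance, each patient has access to a small share of the providers. The analyst must then report other parameters, and needs to know whether their order says anything about the treatments.

\bigskip

Building on the axioms of \citet{roessler}, \citet{mcclean} proposed a criterion for this purpose. A treatment whose conditional mean is almost surely larger than another's should have the larger parameter, and treatments with equal conditional means should have equal parameters. Their main theorem states that identified dynamic stochastic interventions can meet the criterion only under \emph{common support}: a subpopulation of positive probability must be eligible for all treatments. The theorem leaves two questions open. Its proof concerns stochastic interventions, so it does not say what other parameters can do. It also says only that some comparison fails without common support. It does not distinguish one failure from the failure of most comparisons.

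\bigskip

We know of no later work that determines the number of failures. Generalized overlap weights \citep{li} concentrate on the common support, and so need it to exist. \citet{goldsmith} show how regression coefficients for one treatment absorb the effects of others. \citet{kramer} estimate treatment-specific means for very many treatments, but assume that all propensity scores are positive. Partial identification methods drop positivity and report bounds in place of scores \citep{koo, verdinelli}.

\bigskip

This paper answers both questions. Our main result is an exact formula for the number of failures that can be forced on a single treatment, minimized over all identified parameters. It holds for every pattern of positivity violations and every set of comparisons of interest. The theorem of \citet{mcclean} follows by asking when this number is zero. We then study designs in which every $k$ of the $d$ treatments have subjects in common, with different subjects allowed for different sets. The optimal worst-case number of failures is of order $d/k$ per treatment and $d^2/k^2$ in total. So the positivity needed to protect all but a fixed fraction of the pairs does not grow with $d$. Finally, we show that stochastic interventions cannot achieve this. They fail on a constant fraction of all pairs unless some subjects are eligible for nearly every treatment.

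\bigskip

Several of our ideas come from other fields. The obstruction is a Condorcet cycle, as in the theorem of \citet{nakamura} on voting. The cycle condition in our zero-failure case has a counterpart in the aggregation of incomplete rankings \citep{okumura}. The optimal parameter is computed by a damped form of value iteration for mean payoff games, and its analysis is a case of the Collatz--Wielandt duality for such games \citep{akian}. For the total count we refine the layer-cutting argument of \citet{fox}; see also \citet{hajiaghayi}. One step counts arc lengths in a circulation, as \citet{huang} do for Eulerian digraphs. We prove the versions of these arguments that we need.

\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the model and recalls the criterion. Section~\ref{sec:main} states the exact formula, its consequences, and the bounds under $k$-wise positivity. Section~\ref{sec:interventions} treats stochastic interventions. Section~\ref{sec:estimation} constructs the optimal parameter and a plug-in estimator, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendix.

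\section{Setup and background} \label{sec:setup}

\subsection{Data, parameters, and causal assumptions}

An observation is $(X,A,Y)$, with covariates $X$, treatment $A \in [d] = \{1,\dots,d\}$ for some $d \geq 2$, and outcome $Y \in \mathcal{Y} \subseteq \bbR$. The set $\mathcal{Y}$ has at least two points, which we take to be $0$ and $1$. Write $\pi_a(X) = \bbP(A=a \mid X)$ and $\mu_a(X) = \bbE(Y \mid A=a, X)$, with $\mu_a = 0$ where $\pi_a = 0$. The potential outcomes $Y^1,\dots,Y^d$ are integrable and satisfy the usual assumptions.

\begin{assumption} \label{asmp:consistency}
\emph{Consistency:} $Y = Y^A$.
\end{assumption}

\begin{assumption} \label{asmp:exchangeability}
\emph{Exchangeability:} each $Y^a$ is independent of $A$ given $X$.
\end{assumption}

We call the law of $(X,A)$ the \emph{design}. It is fixed and arbitrary. The model consists of all counterfactual laws $\bbP^c$ with this design that satisfy Assumptions~\ref{asmp:consistency} and~\ref{asmp:exchangeability}. A \emph{parameter} is any map $\psi = (\psi_1,\dots,\psi_d)$ from the model to $\bbR^d$. It is \emph{identified} if it depends on $\bbP^c$ only through the law of $(X,A,Y)$. We do not assume linearity or continuity. Fixing the design loses nothing: our lower bounds persist in larger models, and our constructions can be applied to each design separately.

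\subsection{Mathematical notation}

Digraphs have no loops or repeated arcs, and two opposite arcs form a directed cycle of length two. The minimum out-degree of a digraph $D$ is $\delta^+(D)$. A \emph{block} of an undirected graph is a bridge or a maximal $2$-connected subgraph. The standard basis of $\bbR^d$ is $e_1,\dots,e_d$. Without a subscript, $\pi$ is the constant $3.14\ldots$

\subsection{Positivity}

Fix a subvector $V$ of $X$, and define
\[
m_a(V) = \bbE(Y^a \mid V), \qquad \rho_a(V) = \bbP\{\pi_a(X) = 0 \mid V\}, \qquad T(V) = \{a : \rho_a(V) = 0\}.
\]
Thus $T(V)$ lists the treatments available to almost all subjects in the stratum $V$. A set $S \subseteq [d]$ is \emph{supported} if $\bbP\{S \subseteq T(V)\} > 0$. By convention, sets of size at most one are also supported. An edge, cycle or block of a graph on $[d]$ is supported if its vertex set is. We summarize the design by two integers $1 \leq k \leq K \leq d$:
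\begin{align*}
k &= \max\{j \leq d : \text{every set of size } j \text{ is supported}\}, \\
K &= \max\{j \leq d : \text{some set of size } j \text{ is supported}\}.
\end{align*}
We say that the design has \emph{$k$-wise positivity}. Common support means that $[d]$ is supported, so that $k = K = d$. Every common value of $k$ and $K$ occurs: let $V = X$ be a uniformly random $k$-subset of $[d]$, and let $A$ be uniform on that subset.

\subsection{The comparability criterion}

\begin{criterion} \label{crit:comp}
\textbf{($V$-comparability; \citealp{mcclean})} The parameters $\psi_a$ and $\psi_b$ are $V$-comparable if, throughout the model, $\psi_a - \psi_b$ is positive, zero or negative whenever $m_a(V) - m_b(V)$ is almost surely positive, almost surely zero or almost surely negative, respectively.
\end{criterion}

Theorem~1 of \citet{mcclean} concerns mean outcomes under stochastic interventions that depend on $V$. It states that if these means are identified and all pairs are $V$-comparable, then $[d]$ is supported. In their notation the conclusion is $\bbP(C_V) > 0$.

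\section{Comparability and positivity} \label{sec:main}

We first define the number of failures of Criterion~\ref{crit:comp}. We then give its optimal value for an arbitrary design, and evaluate it under $k$-wise positivity.

\subsection{Counting failed comparisons}

\begin{definition}
Under $\bbP^c$, treatment $a$ is \emph{overrated against} $b$ if either
\begin{enumerate}[(i)]
\item $m_a(V) < m_b(V)$ almost surely and $\psi_a \geq \psi_b$, or
\item $m_a(V) = m_b(V)$ almost surely and $\psi_a > \psi_b$.
\end{enumerate}
The pair $\{a,b\}$ \emph{fails} if one of its members is overrated against the other.
\end{definition}

A pair is $V$-comparable exactly when it fails under no $\bbP^c$. Let $G$ be a graph on $[d]$ whose edges are the comparisons of interest. For a parameter $\psi$, define
\begin{align*}
M_G(\psi) &= \max_{\bbP^c} \max_a \#\{b : \{a,b\} \text{ is an edge of } G \text{ and } a \text{ is overrated against } b\}, \\
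L(\psi) &= \max_{\bbP^c} \max_a \#\{b : \{a,b\} \text{ fails}\}, \\
N(\psi) &= \max_{\bbP^c} \#\{\text{pairs that fail}\}.
\end{align*}
Let $M_G^*$, $L^*$ and $N^*$ be the minima over all identified parameters. We write $M^*$ when $G$ is complete. The first count controls the top of a league table: for a parameter attaining $M^*$, the treatment in $j$th place is strictly dominated by at most $j - 1 + M^*$ others.

\subsection{The exact number of failures}

Call a digraph \emph{admissible} if its vertices form a non-empty subset of $[d]$, each arc joins two neighbors in $G$, and none of its directed cycles is supported. Let
\[
\kappa(G) = \max\{\delta^+(D) : D \text{ is admissible}\}.
\]
This integer depends only on $G$ and on which sets are supported.

\begin{theorem} \label{thm:exact}
\textbf{(Exact number of failures)} For every design, every $V$ and every $G$,
\[
M_G^* = \kappa(G).
\]
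The minimum is attained by the parameter of Section~\ref{sec:estimation}. The lower bound holds even if outcomes are binary and only failures of type (i) are counted.
\end{theorem}

To see the lower bound, read an arc from $a$ to $b$ as the claim that $b$ dominates $a$. In an admissible digraph no stratum sees a whole cycle, so a single observed law can be compatible with each of the claims. Whichever vertex receives the highest score, the unobserved outcomes may make all its out-neighbors dominate it. The upper bound says that there is no other obstruction. In particular, preserving ties costs nothing extra, although ties propagate along chains of treatments.

\begin{corollary} \label{cor:cycle}
\textbf{(Necessary and sufficient positivity assumption)} An identified parameter that is $V$-comparable on every edge of $G$ exists if and only if every edge and every cycle of $G$ is supported.
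\end{corollary}

For the complete graph the condition is common support. Corollary~\ref{cor:cycle} therefore contains Theorem~1 of \citet{mcclean}, and it proves their informal remark that the form of the parameter is immaterial to that conclusion. It also shows that the $d$ comparisons $\{1,2\}, \{2,3\}, \dots, \{d,1\}$ already force common support.

\subsection{Comparability under $k$-wise positivity}

Let $c(d,k)$ be the largest minimum out-degree of a digraph with at most $d$ vertices and no directed cycle of length at most $k$. Combining Theorem~\ref{thm:exact} with bounds of \citet{shen2000, shen2002} on this quantity gives the following.

\begin{corollary} \label{cor:kwise}
\textbf{(Overrating under $k$-wise positivity)} For every design,
\[
\left\lfloor \frac{d-1}{K} \right\rfloor \leq c(d,K) \leq M^* \leq c(d,k).
\]
If $k \geq 73$, then $M^* \leq d/(k-72)$. If $2\lceil d/k \rceil^2 \leq d$, then $M^* \leq \lfloor (d-1)/k \rfloor$.
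\end{corollary}

When $k = K$, we obtain $M^* = \{1+o(1)\}\, d/k$ as $k$ and $d/k$ grow. We obtain the exact value $\lfloor (d-1)/k \rfloor$ once $k$ exceeds roughly $\sqrt{2d}$.

\begin{remark}
The identity $c(d,k) = \lfloor (d-1)/k \rfloor$ for all $k \leq d$ is a restatement of the open conjecture of \citet{caccetta}. Since $M^* = c(d,k)$ when $k = K$, the closed form $M^* = \lfloor (d-1)/k \rfloor$ holds for all such designs if and only if that conjecture is true. None of our results assumes it.
\end{remark}

The count $M^*$ charges each failure to the overrated treatment. It allows one treatment to be underrated against many others, and it bounds the total only by $dM^*$, which is of order $d^2/k$. The next result addresses both points.

\begin{theorem} \label{thm:kwise}
\textbf{(Failures per treatment and in total)} For every design with $k \geq 2$,
\begin{align}
M^* \leq L^* &\leq 4d \sin(\pi/k), \label{eq:L} \\
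\binom{M^*+1}{2} \leq N^* &\leq \binom{d}{2} \sin^2(\pi/k). \label{eq:N}
\end{align}
In particular, if $2 \leq k = K < d$, then
\[
\frac{d}{2k} \leq L^* \leq \frac{4\pi d}{k} \qquad \text{and} \qquad \frac{d^2}{4k^2} \leq N^* \leq \frac{\pi^2 d^2}{2k^2}.
\]
\end{theorem}

Protecting every pair requires $d$-wise positivity. By \eqref{eq:N}, protecting all but a fraction $\epsilon$ of the pairs requires only $\lceil \pi/\sqrt{\epsilon} \rceil$-wise positivity, and this order in $\epsilon$ cannot be improved for large $d$. The unprotected pairs vary with the distribution. In each of our constructions they are determined by the observed law, so they can be flagged.

\section{Dynamic stochastic interventions} \label{sec:interventions}

An \emph{intervention parameter} has the form
\[
\psi_a = \bbE\left\{ \sum_{c=1}^d q_a(c \mid X)\, Y^c \right\},
\]
where each $q_a(\cdot \mid X)$ is a distribution on $[d]$ that may depend on the design but not on the law of the outcomes. This class includes interventions that vary only with $V$, and all the trimmed means, shifts and tilts in \citet{mcclean}.

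\begin{theorem} \label{thm:interventions}
\textbf{(Limits of stochastic interventions)}
\begin{enumerate}[(a)]
\item An identified intervention parameter that is $V$-comparable on every edge of $G$ exists if and only if every block of $G$ is supported.
\item Every identified intervention parameter satisfies $N(\psi) \geq (d-1)(d-K)/8$.
\end{enumerate}
\end{theorem}

For the complete graph, supporting every cycle and supporting every block are the same requirement. The two classes of parameters separate once we select comparisons or tolerate some failures.

\begin{example}
\textbf{Two benchmarks.} Let $d \geq 4$, and compare treatments $1$ and $2$ with each other and with all remaining treatments. Every cycle of $G$ lies in a set $\{1,2,a,b\}$, so by Corollary~\ref{cor:cycle} it is enough that these sets of size four be supported. But $G$ is a single block, so stochastic interventions need subjects who are eligible for all $d$ treatments.
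\end{example}

\begin{example}
\textbf{Many providers.} Let $d = 1000$ and $k = K = 100$. Then $M^* = 9$. Of the $499{,}500$ pairs, the optimal worst-case number of failures $N^*$ lies between $45$ and $492$. Every identified intervention parameter fails on at least $112{,}388$ pairs under some distribution.
\end{example}

\section{Identification and estimation} \label{sec:estimation}

We now construct the parameter that attains Theorem~\ref{thm:exact}. It is assembled from trimmed means, one set of them for each supported set of treatments.

\medskip

For each supported $S$ with $|S| \geq 2$, choose a bounded weight $w_S(V) \geq 0$ that is determined by the design, has mean one, and vanishes unless $S \subseteq T(V)$. The normalized indicator of $\{S \subseteq T(V)\}$ always qualifies. When $V = X$, so does the normalized smooth trimming weight of \citet{mcclean} formed from the treatments in $S$. Put
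\begin{equation} \label{eq:U}
\theta_{S,a} = \bbE\{w_S(V) \mu_a(X)\} \ \ (a \in S), \qquad U_{ab} = \max_{S \ni a,b} (\theta_{S,a} - \theta_{S,b}) \ \ (a \neq b),
\end{equation}
where the maximum is over supported sets. If $\{a,b\}$ is not supported, put $U_{ab} = -1$.

\medskip

We would like $\psi_a - \psi_b \leq U_{ab}$, because this prevents $a$ from being overrated against $b$. Write $\kappa = \kappa(G)$. For $z \in \bbR^d$, let $F_a(z)$ be the $(\kappa+1)$th smallest of the numbers $U_{ab} + z_b$ as $b$ ranges over the neighbors of $a$. If $a$ has at most $\kappa$ neighbors, let $F_a(z) = \infty$. Starting from $z^0 = 0$, define
\begin{equation} \label{eq:iteration}
z^{t+1}_a = \tfrac12 \left[ z^t_a + \min\{z^t_a, F_a(z^t)\} \right].
\end{equation}

\begin{proposition} \label{prop:id}
\textbf{(Identification)} The limit $\psi = \lim_{t \to \infty} z^t$ is finite and is an identified parameter. For each $a$, the inequality $\psi_a - \psi_b \leq U_{ab}$ holds for all but at most $\kappa$ neighbors $b$.
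\end{proposition}

The differences of $\psi$ have a causal interpretation. If a pair satisfies the inequality in both directions, then $\psi_a - \psi_b$ lies between the smallest and largest of the trimmed effects $\bbE\{w_S(V)(Y^a - Y^b)\}$. It is therefore a weighted average treatment effect with non-negative weights, which may depend on the observed law. The parameter that proves \eqref{eq:L} has this property for all but $4d\sin(\pi/k)$ partners of each treatment.

\begin{proposition} \label{prop:est}
\textbf{(Plug-in estimation)} Let $\widehat\theta_{S,a}$ be any real estimates, and let $\Delta = \max_{S,a} |\widehat\theta_{S,a} - \theta_{S,a}|$. With these inputs, \eqref{eq:iteration} converges to a finite limit $\widehat\psi$. For each $a$, the inequality $\widehat\psi_a - \widehat\psi_b \leq U_{ab} + 2\Delta$ holds for all but at most $\kappa$ neighbors $b$. If $\kappa = 0$, then also $\max_a |\widehat\psi_a - \psi_a| \leq 2(d-1)\Delta$.
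\end{proposition}

Here the supported sets are taken as known, for example from eligibility rules. For fixed $d$ and under the condition of Corollary~\ref{cor:cycle}, the plug-in converges at least as fast as the estimates of the trimmed means.

\section{Discussion} \label{sec:discussion}

Common support is necessary if no comparison may fail, but far less is needed to protect most comparisons. We determined the number of failures exactly for one count and up to constant factors for two others. Reaching these numbers requires, in general, parameters other than means under fixed stochastic interventions.

\bigskip

Several questions remain. The constants in Theorem~\ref{thm:kwise} do not match, and its two upper bounds are proved with different parameters. Our constructions may involve exponentially many trimmed means, and we have not addressed efficient computation. They are also not smooth, so confidence intervals will need further work. Finally, we treated positivity as a property of supports. With small propensity scores, one would want to discard poorly estimated sets and accept more failures in return.

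\appendix

\vspace{0.4in}
\noindent {\LARGE \textbf{Appendix}}

\begin{itemize}
\item Appendix~\ref{app:lemmas} proves four lemmas.
\item Appendix~\ref{app:estimation} proves the results of Section~\ref{sec:estimation}.
\item Appendix~\ref{app:main} proves the results of Section~\ref{sec:main}.
\item Appendix~\ref{app:interventions} proves Theorem~\ref{thm:interventions}.
\end{itemize}

\section{Preliminary lemmas} \label{app:lemmas}

\subsection{Distributions with the same observed law}

Let $\cT$ be the collection of sets $T$ with $\bbP\{T(V) = T\} > 0$. Consider arrays $u = (u_{T,a}) \in [-1,1]^{\cT \times [d]}$. Call the entry $u_{T,a}$ \emph{visible} if $a \in T$ and \emph{hidden} otherwise.

\begin{lemma} \label{lem:array}
There are a function $\varepsilon(V) > 0$ and laws $\bbP^c_u$ in the model, with binary outcomes, such that
\[
m_a(V) = \tfrac12 + \tfrac12\, \varepsilon(V)\, u_{T(V),a} \quad \text{almost surely, for all } a.
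\]
The function $\bbE(Y^a \mid X) - 1/2$ is linear in $u$, and the observed law depends only on the visible entries.
\end{lemma}

\begin{proof}
Let $\varepsilon(V)$ be the minimum of $\rho_a(V)$ over $a \notin T(V)$, or $1$ if $T(V) = [d]$. Then $0 < \varepsilon(V) \leq 1$. Given $(X,A)$, let the $Y^a$ be independent Bernoulli variables with means
\[
\tfrac12 + \tfrac12\, \varepsilon(V)\, u_{T(V),a} \times
\begin{cases}
1 & \text{if } a \in T(V), \\
\one\{\pi_a(X) = 0\}/\rho_a(V) & \text{if } a \notin T(V).
\end{cases}
\]
These means lie in $[0,1]$ and do not involve $A$, so exchangeability holds. Averaging given $V$ yields the formula for $m_a$. The observed law depends on the mean of $Y^a$ only where $\pi_a(X) > 0$, and there the mean is $1/2$ if $a \notin T(V)$.
\end{proof}

\begin{lemma} \label{lem:adversary}
Let $\psi$ be identified, and let $D$ be admissible with vertex set $W$. There is a vector $z \in \bbR^d$ with the following property. For every $B \subseteq W$, some $\bbP^c_u$ has $\psi = z$ and has $m_a(V) < m_b(V)$ almost surely for all arcs $(a,b)$ from $B$ to $W \setminus B$.
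\end{lemma}

\begin{proof}
Every subset of a set $T \in \cT$ is supported, so $D$ has no directed cycle inside $T$. We can therefore choose the visible entries in $(-1,1)$ so that $u_{T,a} < u_{T,b}$ for every arc $(a,b)$ with $a,b \in T$. These entries determine the observed law, and hence a value $z$ of $\psi$.

Given $B$, set each hidden entry $u_{T,a}$ to $-1$ if $a \in B$ and to $1$ otherwise. Take an arc $(a,b)$ from $B$ to $W \setminus B$ and any $T \in \cT$. If both entries are visible, then $u_{T,a} < u_{T,b}$ by construction. If $u_{T,a}$ is hidden, then $u_{T,a} = -1 < u_{T,b}$. If $u_{T,b}$ is hidden, then $u_{T,a} < 1 = u_{T,b}$. Lemma~\ref{lem:array} completes the proof.
\end{proof}

\subsection{Trimmed effects}

For $z \in \bbR^d$, let $D(z)$ be the digraph on $[d]$ with an arc $(a,b)$ whenever $a$ and $b$ are neighbors in $G$ and $z_a - z_b > U_{ab}$.

\begin{lemma} \label{lem:U}
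The numbers $U_{ab}$ in \eqref{eq:U} have the following properties.
\begin{enumerate}[(a)]
\item Their sum along any supported directed cycle is non-negative, and every non-empty induced subdigraph of $D(z)$ is admissible. This holds for arbitrary real values of the $\theta_{S,a}$.
\item If $m_a(V) < m_b(V)$ almost surely, then $U_{ab} < 0$. If $m_a(V) = m_b(V)$ almost surely, then $U_{ab} \leq 0$. Hence $\psi_a - \psi_b > U_{ab}$ whenever $a$ is overrated against $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the cycle has vertex set $S$, then $U_{ab} \geq \theta_{S,a} - \theta_{S,b}$ on each arc, and the right-hand sides sum to zero. Along a directed cycle of $D(z)$, on the other hand, $\sum U_{ab} < \sum (z_a - z_b) = 0$. Such a cycle is therefore not supported.

(b) For $a \in S$, we have $\pi_a(X) > 0$ almost surely on $\{w_S(V) > 0\}$. On that event $\mu_a(X) = \bbE(Y^a \mid X)$ by Assumptions~\ref{asmp:consistency} and~\ref{asmp:exchangeability}. Thus
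\[
\theta_{S,a} - \theta_{S,b} = \bbE\big[ w_S(V) \{m_a(V) - m_b(V)\} \big].
\]
Taking the maximum over finitely many $S$ gives the first two claims for supported pairs. For other pairs $U_{ab} = -1$. The last claim follows from the definition of overrating.
\end{proof}

\subsection{Ordering a digraph}

\citet[Corollary~1.3]{fox} proved that a digraph on $d$ vertices with no directed cycle of length at most $k$ can be made acyclic by deleting at most $25d^2/k^2$ arcs. We need a version that allows vertex weights, and also short cycles of unmarked arcs, which will represent ties. A trigonometric substitution in their layer argument gives this with a smaller constant.

\begin{lemma} \label{lem:cut}
Let $k \geq 2$, and let $D$ be a digraph on $W \subseteq [d]$ with vertex weights $\nu_a > 0$. Suppose that some arcs are marked, and that no marked arc lies on a directed cycle of length at most $k$. Then there are integers $(r_a)_{a \in W}$ such that $r_a \neq r_b$ for every marked arc $(a,b)$ and
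\[
\sum_{(a,b) \in D :\, r_a > r_b} \nu_a \nu_b \ \leq\ \sin^2(\pi/k) \sum_{a,b \in W :\, a < b} \nu_a \nu_b .
\]
\end{lemma}

\begin{proof}
We use induction on $|W|$. If no arc is marked, take $r$ constant. Otherwise fix a marked arc $(a,b)$. For $i \geq 0$, let $B_i$ be the set of vertices reachable from $b$ in at most $i$ steps, and let $B_{-1} = \emptyset$. For $0 \leq i \leq k-1$ we have $b \in B_i$ and $a \notin B_i$.

Write $\nu(B) = \sum_{c \in B} \nu_c$ and $s_i = \nu(B_i)/\nu(W) = \sin^2 \alpha_i$, with $\alpha_i \in [0,\pi/2]$. The angles are non-decreasing, and
\[
\sum_{i=0}^{k-1} (\alpha_{i+1} - \alpha_{i-1}) \leq \alpha_k + \alpha_{k-1} \leq \pi .
\]
Choose $i \in \{0,\dots,k-1\}$ with $\alpha_{i+1} - \alpha_{i-1} \leq \pi/k \leq \pi/2$. Every arc leaving $B_i$ goes from $B_i \setminus B_{i-1}$ to $B_{i+1} \setminus B_i$. Giving an arc the product of the weights of its ends, the arcs leaving $B_i$ have total weight at most $\nu(W)^2 (s_i - s_{i-1})(s_{i+1} - s_i)$.

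For all real $s$, $\alpha$ and $\beta$,
\[
s(1-s)\sin^2(\beta - \alpha) - (s - \sin^2\alpha)(\sin^2\beta - s) = \{(1-s)\sin\alpha\sin\beta - s\cos\alpha\cos\beta\}^2 .
\]
Indeed, both sides are polynomials in $s$ of degree at most two, they agree at $s = 0$ and $s = 1$, and in both the coefficient of $s^2$ is $\cos^2(\beta - \alpha)$. Take $s = s_i$, $\alpha = \alpha_{i-1}$ and $\beta = \alpha_{i+1}$. Since the right-hand side is non-negative, the arcs leaving $B_i$ have total weight at most $\sin^2(\pi/k)\, \nu(B_i)\, \nu(W \setminus B_i)$.

Apply the induction hypothesis to the subdigraphs induced on $B_i$ and on $W \setminus B_i$. Shift the integers on $B_i$ so that they exceed all those on $W \setminus B_i$. Arcs between the two sets then have distinct values at their ends, and those along which $r$ decreases are exactly the arcs leaving $B_i$. Adding the three bounds gives the result.
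\end{proof}

\section{Identification and estimation proofs} \label{app:estimation}

\subsection*{Proof of Proposition~\ref{prop:id}}

\begin{proof}
The sequence $z^t$ is non-increasing in each coordinate, and each $F_a$ is order-preserving. Call $a$ \emph{active} at time $t$ if $z^t_a > F_a(z^t)$. Equivalently, $a$ has out-degree at least $\kappa+1$ in $D(z^t)$. Only active coordinates move. An active coordinate stays active, because it moves only halfway:
\[
z^{t+1}_a > F_a(z^t) \geq F_a(z^{t+1}).
\]

Let $W = \{a : z^t_a \to -\infty\}$, and suppose $W$ is non-empty. For large $t$, every member of $W$ is active. The coordinates outside $W$ are bounded, so for large $t$ no arc of $D(z^t)$ leaves $W$. The subdigraph induced on $W$ then has minimum out-degree at least $\kappa+1$. It is admissible by Lemma~\ref{lem:U}(a), which contradicts the definition of $\kappa$.

Hence $z^t$ has a finite limit $\psi$. The update in \eqref{eq:iteration} is continuous, so $\psi_a \leq F_a(\psi)$ for all $a$. This says that every out-degree in $D(\psi)$ is at most $\kappa$. Finally, $\psi$ is a function of $U$, which is determined by the observed law.
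\end{proof}

\subsection*{Proof of Proposition~\ref{prop:est}}

\begin{proof}
The preceding convergence argument used only Lemma~\ref{lem:U}(a), so it applies to the matrix $\widehat U$ formed from $\widehat\theta$. Since $|\widehat U_{ab} - U_{ab}| \leq 2\Delta$, the first two claims follow.

Let $\kappa = 0$. Call $z$ feasible if $z \leq 0$ and $z_a - z_b \leq U_{ab}$ for all ordered pairs of neighbors. The update in \eqref{eq:iteration} is order-preserving and fixes every feasible vector. So every feasible vector lies below all iterates, and $\psi$ is the largest feasible vector.

Let $p_a$ be the smallest sum of $U$ along a path in $G$ that starts at $a$, where the trivial path has sum zero. Summing the constraints along a path gives $\psi \leq p$. Since a feasible vector exists, no closed walk has negative sum. Hence $p_a$ is also the minimum over walks, which implies that $p$ is feasible. Therefore $\psi = p$. The same formula holds for $\widehat\psi$ and $\widehat U$, and a path has at most $d-1$ arcs.
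\end{proof}

\section{Comparability and positivity proofs} \label{app:main}

\subsection*{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Proposition~\ref{prop:id} and Lemma~\ref{lem:U}(b) give $M_G^* \leq \kappa(G)$. For the reverse inequality, let $\psi$ be identified and let $D$ be admissible with $\delta^+(D) = \kappa(G)$. Take $z$ from Lemma~\ref{lem:adversary}, let $a$ maximize $z_a$ over the vertices of $D$, and put $B = \{a\}$. Under the resulting law, every out-neighbor $b$ of $a$ has $m_a(V) < m_b(V)$ almost surely and $\psi_a \geq \psi_b$. There are at least $\kappa(G)$ such $b$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:cycle}}

\begin{proof}
By Theorem~\ref{thm:exact}, the parameter exists if and only if $\kappa(G) = 0$. An unsupported edge or cycle yields an unsupported directed cycle, which is an admissible digraph with minimum out-degree one. Conversely, an admissible digraph with positive minimum out-degree contains a directed cycle. That cycle is unsupported, and it comes from an edge or a cycle of $G$.
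\end{proof}

In the rest of this section, $G$ is complete.

\subsection*{Proof of Corollary~\ref{cor:kwise}}

\begin{proof}
An admissible digraph has no directed cycle of length at most $k$. A digraph with no directed cycle of length at most $K$ is admissible. So Theorem~\ref{thm:exact} gives $c(d,K) \leq M^* \leq c(d,k)$.

Let $j = \lfloor (d-1)/K \rfloor$. Following \citet{behzad}, draw arcs from each $a$ to $a+1,\dots,a+j$ modulo $d$. A non-trivial walk with at most $K$ arcs advances by between $1$ and $d-1$, so it is not closed. Thus $c(d,K) \geq j$.

We use two published results about a digraph with $n$ vertices and minimum out-degree at least $r \geq 1$. It has a directed cycle of length at most $n/r + 73$ \citep{shen2002}. If $n \geq 2r^2 - 3r + 1$, it has one of length at most $\lceil n/r \rceil$ \citep{shen2000}.

The first result gives $k + 1 \leq d/c(d,k) + 73$ whenever $c(d,k) \geq 1$. Hence $c(d,k) \leq d/(k-72)$ for $k \geq 73$.

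Now let $r = \lceil d/k \rceil$ with $2r^2 \leq d$, and suppose $c(d,k) \geq r$. Enlarge a digraph attaining $c(d,k)$ to exactly $d$ vertices, by adding vertices that each send arcs to $r$ of the original ones. This creates no directed cycle. The second result gives a directed cycle of length at most $\lceil d/r \rceil \leq k$, a contradiction. Hence $c(d,k) \leq r - 1 = \lfloor (d-1)/k \rfloor$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:kwise}}

\begin{proof}
\emph{Lower bounds.} The inequality $M^* \leq L^*$ holds by definition. Let $\psi$ be identified, and let $D$ be admissible with $\delta^+(D) = \kappa = M^*$. Since $k \geq 2$, $D$ has no opposite arcs. In Lemma~\ref{lem:adversary}, let $B$ consist of $\kappa$ vertices of $D$ with the largest values of $z$. At least $\kappa^2 - \binom{\kappa}{2} = \binom{\kappa+1}{2}$ arcs leave $B$, and all the corresponding pairs fail under a single law.

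\medskip

\emph{Upper bound in \eqref{eq:N}.} Draw an arc $(a,b)$ when $U_{ab} \leq 0$, and mark it when $U_{ab} < 0$. By Lemma~\ref{lem:U}(a), no marked arc lies on a directed cycle of length at most $k$. Apply Lemma~\ref{lem:cut} with unit weights, fixing one output $r$ for each marked digraph, and put $\psi = r$. This parameter is identified.

Suppose $a$ is overrated against $b$. By Lemma~\ref{lem:U}(b), $(a,b)$ is an arc, and it is marked if the failure has type (i). For either type, then, $r_a > r_b$. Lemma~\ref{lem:cut} bounds the number of such arcs by $\binom{d}{2}\sin^2(\pi/k)$.

\medskip

\emph{Upper bound in \eqref{eq:L}.} We choose scores that minimize a weighted penalty, with the weights placed on the treatments that have the most violations. A fixed point makes these two choices compatible.

\smallskip

\emph{Step 1: the fixed point.} Fix $\eta > 0$. Let $h(x) = \min\{1, \max(0,x)/\eta\}$ and $H(x) = \int_0^x h(s)\,ds$. The function $H$ is convex, continuously differentiable, non-decreasing, and zero for $x \leq 0$. For $z \in \bbR^d$ and a probability vector $y$ on $[d]$, define
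\begin{gather*}
h_{ab}(z) = h(z_a - z_b - U_{ab}), \qquad g_{ab}(z) = h_{ab}(z) + h_{ba}(z), \qquad n_a(z) = \sum_{b \neq a} g_{ab}(z), \\
\Phi(y,z) = \sum_{a \neq b} (y_a + y_b)\, H(z_a - z_b - U_{ab}),
\end{gather*}
where the last sum is over ordered pairs. Let $R = \max_{a \neq b} |U_{ab}|$ and $\mathcal{Z} = [0,dR]^d$. On the product of the probability simplex and $\mathcal{Z}$, consider the correspondence
\[
(y,z) \longmapsto \Big( \operatorname*{arg\,max}_{y'} \sum_a y'_a n_a(z) \Big) \times \Big( \operatorname*{arg\,min}_{z' \in \mathcal{Z}} \Phi(y,z') \Big).
\]
It has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(y,z)$. Put $\bar n = \max_a n_a(z)$. Then $n_a(z) = \bar n$ whenever $y_a > 0$.

\smallskip

\emph{Step 2: a circulation.} The vector $z$ minimizes $\Phi(y,\cdot)$ over all of $\bbR^d$. To see this, take any $z'$, sort its coordinates, shrink to $R$ every gap between consecutive values that exceeds $R$, and translate the result into $\mathcal{Z}$. A difference $z'_a - z'_b$ that changes either decreases or ends up at most $-R \leq U_{ab}$. So no term of $\Phi$ increases.

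The gradient of $\Phi(y,\cdot)$ therefore vanishes at $z$. With $f_{ab} = (y_a + y_b) h_{ab}(z)$, this says
\begin{equation} \label{eq:circulation}
\sum_{b \neq a} f_{ab} = \sum_{b \neq a} f_{ba} \quad \text{for all } a.
\end{equation}
We have $h_{ab}(z) > 0$ exactly on the arcs of $D(z)$. By Lemma~\ref{lem:U}(a), $D(z)$ has no directed cycle of length at most $k$. In particular it has no opposite arcs, so $0 \leq g_{ab}(z) \leq 1$.

\smallskip

\emph{Step 3: bounding $\bar n$.} Apply Lemma~\ref{lem:cut} to $D(z)$ with all arcs marked and $\nu_a = y_a + 1/d$. No arc joins two vertices with the same value of $r$. We may therefore break ties and assume that $r$ is a permutation of $[d]$. Since $f_{ab} \leq y_a + y_b \leq d\,\nu_a\nu_b$ and $\sum_a \nu_a = 2$,
\[
\sum_{(a,b) :\, r_a > r_b} f_{ab} \leq 2d \sin^2(\pi/k).
\]
By \eqref{eq:circulation}, $\sum_{a \neq b} f_{ab}(r_a - r_b) = 0$. Hence
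\begin{align}
\sum_a y_a \sum_{b \neq a} g_{ab}(z)\, |r_a - r_b| &= \sum_{a \neq b} f_{ab}\, |r_a - r_b| \nonumber \\
&= 2 \sum_{(a,b) :\, r_a > r_b} f_{ab}\,(r_a - r_b) \leq 4d^2 \sin^2(\pi/k). \label{eq:length}
\end{align}
For fixed $a$ and $s \geq 0$, at most $2s$ vertices $b \neq a$ satisfy $|r_a - r_b| \leq s$. As $g_{ab}(z) \leq 1$,
\begin{align*}
\sum_{b \neq a} g_{ab}(z)\, |r_a - r_b| &= \int_0^\infty \sum_{b \neq a} g_{ab}(z)\, \one(|r_a - r_b| > s)\, ds \\
&\geq \int_0^\infty \max\{0, n_a(z) - 2s\}\, ds = \frac{n_a(z)^2}{4}.
\end{align*}
The left-hand side of \eqref{eq:length} is thus at least $\bar n^2/4$, and $\bar n \leq 4d\sin(\pi/k)$.

\smallskip

\emph{Step 4: removing the smoothing.} Let $\mathcal{E}_\eta$ be the set of pairs $\{a,b\}$ with $g_{ab}(z) = 1$. Each treatment belongs to at most $4d\sin(\pi/k)$ of these pairs. Every other pair satisfies $z_a - z_b \leq U_{ab} + \eta$ in both directions. Choose a sequence $\eta \to 0$ along which $\mathcal{E}_\eta$ is a fixed set $\mathcal{E}$ and $z$ converges in $\mathcal{Z}$. The limit $\psi$ satisfies
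\[
-U_{ba} \leq \psi_a - \psi_b \leq U_{ab} \quad \text{for all } \{a,b\} \notin \mathcal{E}.
\]
Selecting one such vector for each matrix $U$ defines an identified parameter. For a definite choice, list the sets $\mathcal{E}$ that obey the degree bound, take the first for which these inequalities are solvable, and take the largest non-positive solution. By Lemma~\ref{lem:U}(b), only pairs in $\mathcal{E}$ can fail. This proves \eqref{eq:L}.

\medskip

\emph{The case $k = K < d$.} Corollary~\ref{cor:kwise} gives $M^* \geq 1$ and $M^* + 1 \geq d/k$, so $M^* \geq d/(2k)$. The final display of the theorem now follows from \eqref{eq:L}, \eqref{eq:N} and $\sin x \leq x$.
\end{proof}

\section{Proofs for dynamic stochastic interventions} \label{app:interventions}

We use the following standard facts about the blocks of a graph on $[d]$. They partition the edges. Any two edges of a block lie on a common cycle. A block of a subgraph lies within a block of the whole graph. Deleting the edges of a block leaves its vertices in distinct components. Identifying a block $B$ with its vertex set, we have $\sum_B (|B| - 1) \leq d - 1$.

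\medskip

Let $\psi$ be an identified intervention parameter. By Lemma~\ref{lem:array}, there are vectors $\lambda^T_a \in \bbR^d$ such that
\begin{equation} \label{eq:linear}
\psi_a(\bbP^c_u) = \tfrac12 + \sum_{T \in \cT} \langle \lambda^T_a, u_T \rangle, \qquad u_T = (u_{T,1},\dots,u_{T,d}).
\end{equation}
Hidden entries cannot affect $\psi$, so the coordinates of $\lambda^T_a$ outside $T$ are zero. Let $\Gamma$ be the graph of pairs $\{a,b\}$ for which there is a non-zero vector $\omega_{ab} = (\omega^T_{ab})_{T \in \cT}$ with
\begin{equation} \label{eq:pure}
\lambda^T_a - \lambda^T_b = \omega^T_{ab}\,(e_a - e_b) \quad \text{for all } T \in \cT.
\end{equation}
Note that $\omega_{ab} = \omega_{ba}$.

\begin{lemma} \label{lem:blocks}
Every $V$-comparable pair is an edge of $\Gamma$. Every block of $\Gamma$ is supported, and $\Gamma$ has at most $K(d-1)/2$ edges.
\end{lemma}

\begin{proof}
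For a comparable pair, the linear form $\psi_a - \psi_b$ in \eqref{eq:linear} vanishes whenever $u_{T,a} = u_{T,b}$ for all $T$. This gives \eqref{eq:pure}. The form is positive when $u_{T,a} > u_{T,b}$ for all $T$, so $\omega_{ab} \neq 0$.

Sum \eqref{eq:pure} around a cycle of $\Gamma$. The left-hand sides cancel. The coordinate of the sum at any vertex of the cycle shows that the two edges meeting there have the same $\omega$. So $\omega$ is constant on each cycle, and hence on each block. Given a block, choose $T$ with $\omega^T \neq 0$. Each vertex $a$ of the block lies on one of its edges $\{a,b\}$, and coordinate $a$ of $\lambda^T_a - \lambda^T_b$ is then non-zero. Thus $a \in T$, and the block is supported.

In particular each block has at most $K$ vertices. The number of edges is at most $\sum_B \binom{|B|}{2} \leq \frac{K}{2} \sum_B (|B| - 1) \leq K(d-1)/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:interventions}}

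\begin{proof}
(a) If all edges of $G$ are comparable, then $G$ is a subgraph of $\Gamma$, and its blocks are supported by Lemma~\ref{lem:blocks}.

Conversely, suppose that $G$ has $J$ blocks, all supported. If $J = 0$, take $q_a(c \mid X) = \pi_c(X)$. Otherwise, for each block $B$, delete the edges of $B$ from $G$ and let $p_B(a)$ be the vertex of $B$ in the component of $a$. If that component misses $B$, let $p_B(a)$ be the smallest vertex of $B$. Then $p_B(a) = a$ for $a \in B$, and $p_B(a) = p_B(b)$ for every edge $\{a,b\}$ of another block. Define
\[
q_a(c \mid X) = \frac1J \sum_B \Big[ \one\{B \subseteq T(V)\}\, \one\{c = p_B(a)\} + \one\{B \not\subseteq T(V)\}\, \pi_c(X) \Big].
\]
Almost surely $q_a(c \mid X) = 0$ where $\pi_c(X) = 0$. Hence $\psi_a = \bbE\{\sum_c q_a(c \mid X)\mu_c(X)\}$ is identified. For an edge $\{a,b\}$ of the block $B$,
\[
\psi_a - \psi_b = \frac1J\, \bbE\big[ \one\{B \subseteq T(V)\} \{m_a(V) - m_b(V)\} \big],
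\]
so the pair is $V$-comparable.

\bigskip

(b) By Lemma~\ref{lem:blocks}, at least $(d-1)(d-K)/2$ pairs are not edges of $\Gamma$. We find one law under which a quarter of them fail. Call such a pair \emph{null} if $\lambda^T_a = \lambda^T_b$ for all $T$. A null pair has $\psi_a = \psi_b$ under every $\bbP^c_u$.

Let $\sigma_1,\dots,\sigma_d$ be uniform signs and let $\xi_T$, $T \in \cT$, be uniform on $(-1/2,1/2)$, all independent. Put $u_{T,c} = \xi_T \sigma_c$. Call a pair outside $\Gamma$ \emph{exposed} if $\sigma_a = \sigma_b$ and either the pair is null or $\psi_a \neq \psi_b$ under $\bbP^c_u$.

A null pair is exposed with probability $1/2$. For any other pair outside $\Gamma$, there is a $T$ such that $\gamma = \lambda^T_a - \lambda^T_b$ is not a multiple of $e_a - e_b$. Given $\sigma_a = \sigma_b$,
\[
\langle \gamma, \sigma \rangle = (\gamma_a + \gamma_b)\sigma_a + \sum_{c \neq a,b} \gamma_c \sigma_c
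\]
is a linear form in independent signs with a non-zero coefficient. It is therefore non-zero with probability at least $1/2$. On that event, $\psi_a - \psi_b$ is a non-zero linear form in $\xi$, so it is almost surely non-zero. Every pair outside $\Gamma$ is thus exposed with probability at least $1/4$. Fix a realization $u$ with at least $(d-1)(d-K)/8$ exposed pairs.

Choose a permutation $r$ of $[d]$ such that $r_a > r_b$ whenever $\psi_a > \psi_b$ under $\bbP^c_u$. Put $u'_{T,c} = u_{T,c} - \eta r_c$. For small $\eta > 0$, the entries of $u'$ lie in $[-1,1]$, and by \eqref{eq:linear} all strict inequalities among the $\psi_a$ persist. Take an exposed pair, labeled so that $r_a > r_b$. Under $\bbP^c_{u'}$ we have $\psi_a = \psi_b$ if the pair is null and $\psi_a > \psi_b$ otherwise. But $u'_{T,a} < u'_{T,b}$ for all $T$, so $m_a(V) < m_b(V)$ almost surely. Every exposed pair therefore fails under $\bbP^c_{u'}$.
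\end{proof}

\end{document}
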